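\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\radv}{\rho_{\mathrm{adv}}}
\newcommand{\Ic}{I_{\chi^2}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Less Noisy Order and Regret in\\ Bandits with Fixed Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask in what sense fixed experts must become more similar for the bandit regret to decrease. For i.i.d.\ losses and long horizons the answer is exact. Viewing sets of experts as channels, we show that the order induced by the minimax regret is the less noisy order of K\"orner and Marton. In particular, the regret obeys a strong data processing inequality whose sharp constant is the square root of the KL contraction coefficient. Against an oblivious adversary the comparison holds up to a logarithmic factor, and its exact form fails. We also determine how many experts must be compared at once. The divergences among $k$ out of $N$ experts fix the regret within a factor $1+\sqrt N/k$, and no better, up to logarithms.
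\end{abstract}

\section{Introduction}
In bandits with expert advice \cite{auer}, a learner competes with $N$ experts that recommend distributions over $K$ actions. Eldowa, Cesa-Bianchi, Metelli, and Restelli \cite{itw} studied the case where these distributions, called \emph{policies}, form a known set $\Theta$ that does not change over time. They proved regret bounds that vanish as the policies approach one another. One of these sharpens the bound $\sqrt{2T\mathcal S(\Theta)\log N}$ of \cite{ms}, where $T$ is the horizon and $\mathcal S(\Theta)=\sum_j\max_{\theta\in\Theta}\theta(j)$. The same authors later improved it using the chi-squared capacity of $\Theta$ \cite{jmlr}. Each of these results measures similarity by a single index, and the resulting bounds are matched, up to logarithms, on particular families. We ask which notion of ``more similar'' the minimax regret itself obeys, and how many policies at a time this notion involves.

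A policy set is a channel from policies to actions, so this is a question about comparing channels. Degradation is the order that governs one-shot decision problems \cite{blackwell}. The weaker \emph{less noisy} order was introduced for broadcast channels \cite{km}. It has a chi-squared characterization \cite{mp} and underlies strong data processing inequalities \cite{pw}. To our knowledge it has not been connected to regret. Our proof draws on the comparison of Gaussian linear experiments \cite{ht} and of sequential experiments \cite{green}, and on Gaussian limits of adaptive experiments \cite{hp}. Those comparisons concern experiments on a common parameter. Here the two problems have different action sets and different unknowns, and the natural map between the unknowns depends on how the learner plays.

Our main result (Theorem~\ref{thm:main}) concerns the coefficient of $\sqrt T$ in the minimax regret over Bernoulli environments, the class used for all the lower bounds in \cite{itw}. A channel has at most $\sqrt\lambda$ times the regret of another, on every family of input distributions, if and only if its output KL-divergences are at most $\lambda$ times those of the other. No constant or logarithm is lost. For oblivious adversaries, the comparison holds up to a factor $O(\log N)$ (Theorem~\ref{thm:adv}), but it does not hold exactly (Theorem~\ref{thm:fail}).

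For two policies, the regret is governed by their Hellinger distance \cite{itw,jmlr}. For $N$ policies, we show that all divergences among at most $k$ of them determine the regret within a factor $1+\sqrt N/k$, up to logarithms, and that this is tight (Theorems~\ref{thm:local} and~\ref{thm:low}). Both statements hold for i.i.d.\ and for adversarial losses. Thus about $\sqrt N$ policies must be compared at once, and this many suffice. Throughout, the policy sets are fixed and $T\to\infty$.

\section{Problem Formulation}
We identify a policy set with the $N\times K$ stochastic matrix $\Theta$ whose rows are $\theta_1,\dots,\theta_N$, where $N\ge2$. Weights on policies are row vectors, so $p\Theta=\sum_ip_i\theta_i$. We write $\Theta_S$ for the rows indexed by $S$, and we discard actions that no policy plays. For $x\ge0$, let $\|h\|_x^2=\sum_jx(j)h(j)^2$.

In round $t$ the learner picks $i_t\in[N]$, an action $A_t\sim\theta_{i_t}$ is drawn, and the learner sees $A_t$ and its loss $\ell_t(A_t)$. For a sequence $\ell_1,\dots,\ell_T\in[0,1]^K$ fixed in advance, the regret is
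\[
R_T=\E\sum\nolimits_t\langle\theta_{i_t},\ell_t\rangle-\min_i\sum\nolimits_t\langle\theta_i,\ell_t\rangle .
\]
In the \emph{environment} $\mu\in[0,1]^K$, the losses are instead independent Bernoulli variables with means $\mu(j)$, and
\[
R_T(\mu)=\E\sum\nolimits_t\Delta_{i_t}(\Theta\mu),\qquad \Delta_i(u)=u_i-\min_lu_l .
\]
We call the numbers $\Delta_i$ \emph{gaps}. With infima taken over strategies, let $R^*_T=\inf\sup_\mu R_T(\mu)$ and
\[
\rho(\Theta)=\lim_{T\to\infty}\frac{R^*_T}{\sqrt T},\quad
\radv(\Theta)=\limsup_{T\to\infty}\frac{\inf\sup_{(\ell_t)}R_T}{\sqrt T}.
\]
Lemma~\ref{lem:limit} shows that the first limit exists. Averaging over the losses gives $\rho\le\radv$, and $\radv(\Theta)\le\sqrt{2\mathcal S(\Theta)\log N}$ by \cite{ms,itw}.

\section{A Comparison Theorem}
\subsection{The Less Noisy Order}
Let $\Theta$ and $\Xi$ each have $N$ rows, possibly over different action sets, and let $D$ denote the KL-divergence. For $\lambda>0$, write $\Xi\preceq_\lambda\Theta$ if
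\[
D(p\Xi,q\Xi)\le\lambda\,D(p\Theta,q\Theta)
\]
for all distributions $p,q$ on $[N]$. For $\lambda=1$ this says that $\Theta$ is less noisy than $\Xi$.

As in \cite{mp}, the order has a quadratic description. For $p$ with positive entries and $a$ with $\sum_ia_i=0$, define
\[
F_\Theta(p,a)=\sum\nolimits_j\frac{(a\Theta)(j)^2}{(p\Theta)(j)} .
\]
Then $\Xi\preceq_\lambda\Theta$ if and only if
\begin{equation}\label{eq:fisher}
F_\Xi(p,a)\le\lambda F_\Theta(p,a)\quad\text{for all such }p,a .
\end{equation}
Indeed, with $a=p-q$, Taylor's formula gives $D(p\Theta,q\Theta)=\int_0^1(1-s)F_\Theta(q+sa,a)\,ds$ for positive $p,q$. Letting $p\to q$ proves one direction. Integrating proves the other, with boundary cases obtained by mixing $p$ and $q$ with a vanishing amount of the uniform distribution. By homogeneity, $p$ need not be normalized in \eqref{eq:fisher}.

\begin{theorem}\label{thm:main}
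For every $\lambda>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Xi\preceq_\lambda\Theta$;
\item[(ii)] $\rho(\Pi\Xi)\le\sqrt\lambda\,\rho(\Pi\Theta)$ for every stochastic matrix $\Pi$ with $N$ columns.
\end{enumerate}
In particular, (i) implies $\rho(\Xi)\le\sqrt\lambda\,\rho(\Theta)$.
\end{theorem}

In (ii), $\Pi$ is an arbitrary policy set over $[N]$ whose actions pass through one of the two channels. If $\Xi=\Theta W$ for a stochastic matrix $W$, a learner facing $\Xi$ can sample the missing action of $\Theta$ from its posterior, which proves (ii) with $\lambda=1$. Under (i) no such $W$ need exist. We will instead carry out the simulation in a Gaussian limit.

\subsection{A Gaussian Game}
The game has $m$ rounds and an unknown parameter $h\in\R^K$. In round $t$ the learner picks $i_t$ and observes
\[
Y_t\sim\cN\big(\diag(\theta_{i_t}/m)^{1/2}h,\;I\big).
\]
Its regret is $\frac1{2m}\E\sum_t\Delta_{i_t}(\Theta h)$. Let $g_m(\Theta,c)$ be the supremum of the minimax regret over $h\in H$, taken over compact sets $H$ on which all gaps are at most $c$. Put
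\[
\gamma(\Theta)=\sup_{c>0}\,\inf_m\,g_m(\Theta,c).
\]
A \emph{face} of $\Theta$ is a set of the form $\arg\min_i\langle\theta_i,v\rangle$ with $v\in\R^K$. The next lemma is proved in Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:limit}
The limit $\rho(\Theta)$ exists and equals the maximum of $\gamma(\Theta_S)$ over the faces $S$ of $\Theta$.
\end{lemma}

The main step is to compare two Gaussian games. A single play of a policy of $\Xi$ need not be as informative as the corresponding play in $\Theta$. However, \eqref{eq:fisher} orders the \emph{cumulative} information, and a learner can store the surplus for later rounds.

\begin{lemma}\label{lem:compare}
If $\Xi\preceq_\lambda\Theta$, then every face of $\Xi$ is a face of $\Theta$, and $\gamma(\Xi)\le\sqrt\lambda\,\gamma(\Theta)$.
\end{lemma}
\begin{proof}
\emph{Step 1: matching the gaps.} If $a\Theta=0$, then $a$ sums to zero and \eqref{eq:fisher} gives $a\Xi=0$. Hence $\Theta L=\Xi/\sqrt\lambda$ for some matrix $L$, which proves the claim about faces.

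Let $\mathcal V=\{\nu:\Theta\nu\in\R\one\}$. For every $\nu\in\mathcal V$, the gaps of $Lh+\nu$ in $\Theta$ are those of $h$ in $\Xi$ divided by $\sqrt\lambda$. The orthogonal complement of $\mathcal V$ is $\{a\Theta:\sum_ia_i=0\}$. For positive $p$, norm duality therefore gives
\begin{align}
\min_{\nu\in\mathcal V}\|Lh+\nu\|_{p\Theta}
&=\sup_{a:\,F_\Theta(p,a)\le1}\langle a\Theta,Lh\rangle\nonumber\\
&=\sup_{a:\,F_\Theta(p,a)\le1}\frac{\langle a\Xi,h\rangle}{\sqrt\lambda}\le\|h\|_{p\Xi},\label{eq:lift}
\end{align}
where the last step uses Cauchy--Schwarz and \eqref{eq:fisher}. The minimizer $\nu_p(h)$ is linear in $h$.

\emph{Step 2: randomizing $\nu$.} The minimizer depends on $p$, which the learner controls. We remove this dependence with a wide prior. Fix $m$ and $\epsilon>0$. Run the game for $\Theta$ with parameter $Lh+\nu$, where $\nu$ is drawn once from the centered Gaussian on $\mathcal V$ with covariance $\sigma^2I$, and integrate $\nu$ out.

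For fixed $i_1,\dots,i_t$, let $p_t=\frac1m\sum_{s\le t}e_{i_s}$. The vector $(Y_1,\dots,Y_t)$ is Gaussian, with mean linear in $h$ and covariance independent of $h$. By the ridge regression identity, its Fisher information matrix $J_t$ satisfies
\[
h^\top J_th=\min_{\nu\in\mathcal V}\big\{\|Lh+\nu\|_{p_t\Theta}^2+\|\nu\|^2/\sigma^2\big\}.
\]
Substitute $\nu=\nu_p(h)$ with $p=p_t+\frac{\epsilon}{2N}\one$ and use \eqref{eq:lift}. Since $p_t$ takes finitely many values, a single large $\sigma$ ensures that
\begin{equation}\label{eq:surplus}
M_t:=\epsilon I+\diag(p_t\Xi)-J_t\ \text{ is positive semidefinite}
\end{equation}
for all $t\le m$ and all sequences of choices.

Given the past, $Y_t$ has law $\cN(B_th+b_t,\Sigma_t)$, where $B_t$, $b_t$, and $\Sigma_t$ are known functions of the past and of $i_t$. The chain rule for information gives
\begin{equation}\label{eq:chain}
B_t^\top\Sigma_t^{-1}B_t=J_t-J_{t-1}.
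\end{equation}
The same conditional laws hold for adaptive choices, because a choice is independent of $\nu$ given the past.

\emph{Step 3: simulation.} Let $\pi$ be a strategy for $\Theta$. We play its choices in the game for $\Xi$ and feed it simulated observations. We maintain a vector $Z_t$ whose law, given the simulated history and the random seed of $\pi$, is $\cN(M_th,M_t)$. Assume for now that $Z_0\sim\cN(\epsilon h,\epsilon I)$ is available.

In round $t$, let $D_t=\diag(\xi_{i_t}/m)$, where $\xi_i$ is row $i$ of $\Xi$. We observe $Y_t'\sim\cN(D_t^{1/2}h,I)$ and form
\[
Z'=Z_{t-1}+D_t^{1/2}Y'_t\sim\cN(M'h,M').
\]
Here $M'=M_{t-1}+D_t=M_t+B_t^\top\Sigma_t^{-1}B_t$ by \eqref{eq:chain}.

Consider independent $U\sim\cN(B_th,\Sigma_t)$ and $Z\sim\cN(M_th,M_t)$, which are well defined by \eqref{eq:surplus}. Their joint likelihood ratio against $h=0$ depends on them only through $B_t^\top\Sigma_t^{-1}U+Z$. This statistic is therefore sufficient, and it has the law of $Z'$. So, without knowing $h$, we can sample $(U,Z)$ conditionally on the statistic being equal to $Z'$. We give $Y_t=U+b_t$ to $\pi$ and keep $Z_t=Z$. This preserves the invariant, and the simulated history has exactly the law in Step~2.

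Starting from $Z_0\sim\cN(0,\epsilon I)$ instead changes that law by at most $\sqrt\epsilon\|h\|/2$ in total variation, by Pinsker's inequality.

Now let $H$ be compact, with gaps at most $\sqrt\lambda c$ in $\Xi$. Choose $r$ with $\Pp(\|\nu\|>r)\le\epsilon$. Choose $\pi$ with regret at most $g_m(\Theta,c)+\epsilon$ on the compact set $LH+\{\nu\in\mathcal V:\|\nu\|\le r\}$. For $h\in H$, our regret is at most
\[
\sqrt\lambda\big(g_m(\Theta,c)+\epsilon+c\epsilon+c\sqrt\epsilon\|h\|\big).
\]
Letting $\epsilon\to0$ gives $g_m(\Xi,\sqrt\lambda c)\le\sqrt\lambda\,g_m(\Theta,c)$ for all $m$ and $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (i) passes to $\Pi\Xi$ and $\Pi\Theta$, and to corresponding subsets of their rows. Lemmas~\ref{lem:limit} and~\ref{lem:compare} then give (ii).

If (i) fails, then $F_\Xi(p,a)>\lambda'F_\Theta(p,a)$ for some positive distribution $p$, some $a$, and some $\lambda'>\lambda$. For small $\epsilon$, this remains true on the segment from $p$ to $p+\epsilon a$. Let $\Pi$ have these two endpoints as rows. By \eqref{eq:fisher}, $\Pi\Theta\preceq_{1/\lambda'}\Pi\Xi$, so the direction already proved gives $\rho(\Pi\Xi)\ge\sqrt{\lambda'}\rho(\Pi\Theta)$. The two rows of $\Pi\Xi$ differ, so $\rho(\Pi\Xi)>0$ by Lemma~\ref{lem:Q} below. Hence (ii) fails.
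\end{proof}

\subsection{Examples}
For a channel $W$, let $\eta(W)=\sup_{p,q}D(pW,qW)/D(p,q)$ be its contraction coefficient.

\begin{exmp}[Strong Data Processing]\label{ex:sdpi}
Comparing $W$ with the identity channel in Theorem~\ref{thm:main} gives
\[
\sup_{\Theta:\,\rho(\Theta)>0}\frac{\rho(\Theta W)}{\rho(\Theta)}=\sqrt{\eta(W)} .
\]
\end{exmp}

\begin{exmp}[Radially Symmetric Policies Are Extremal]
The identity $I_N$ is the ordinary $N$-armed bandit, for which $\rho(I_N)$ is of order $\sqrt N$ \cite{auer,ab}. By Example~\ref{ex:sdpi}, $\rho(\Theta)\le\sqrt{\eta(\Theta)}\,\rho(I_N)$ for every $\Theta$. The radially symmetric policies of \cite[Example~2]{itw} each put mass $s$ on private actions and agree elsewhere. They have $F_\Theta=sF_{I_N}$, so they attain equality. Also, $\eta(\Theta)\le\max_{i,l}\|\sqrt{\theta_i}-\sqrt{\theta_l}\|^2$ by \cite{op}. Thus $\rho(\Theta)$ is always at most a universal constant times $\sqrt N$ times the Hellinger diameter of $\Theta$.
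\end{exmp}

\begin{exmp}[Bit Flips and Erasures]
Erasing a bit with probability $4\delta(1-\delta)$ is less noisy than flipping it with probability $\delta\le1/2$, and the order is preserved under products \cite{pw}. So for every policy set over $\{0,1\}^n$, independent flips give a value of $\rho$ no larger than independent erasures at this rate. Degradation gives this conclusion only for erasure probabilities up to $2\delta$.
\end{exmp}

\section{Adversarial Losses}
We pass to adversarial losses through an auxiliary quantity. For a distribution $p$ with $p_i>0$, define
\[
\chi_i(p)^2=\sum\nolimits_j\frac{(\theta_i-p\Theta)(j)^2}{(p\Theta)(j)},\qquad
Q(\Theta)=\sup_p\min_{i:\,p_i>0}\chi_i(p),
\]
with $0/0=0$. Let $u_S$ be uniform on $S$, and put
\[
\Ic(\Theta_S)=\frac1{|S|}\sum_{i\in S}\chi_i(u_S)^2,\qquad I^*(\Theta)=\max_S\Ic(\Theta_S).
\]
The following estimates are proved in Appendix~\ref{app:Q}, without using Theorem~\ref{thm:main}.

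\begin{lemma}\label{lem:Q}
Every policy set satisfies
\begin{gather}
Q/64\le\rho\le\radv\le14\,Q\log(4N),\label{eq:Q1}\\
\frac{I^*}{9(1+\log N)}\le Q^2\le36\,I^*\log_2(4N).\label{eq:Q2}
\end{gather}
\end{lemma}

\begin{theorem}\label{thm:adv}
There is a universal constant $C$ such that $\Xi\preceq_\lambda\Theta$ implies $\radv(\Xi)\le C\sqrt\lambda\,\rho(\Theta)\log N$. Conversely, if $\radv(\Pi\Xi)\le\sqrt\lambda\,\radv(\Pi\Theta)$ for all $\Pi$, then $\Xi\preceq_{C\lambda}\Theta$.
\end{theorem}
\begin{proof}
If $S$ is the support of $p$, then $\chi_i(p)^2=F_{\Theta_S}(p,e_i-p)$. So $\Xi\preceq_\lambda\Theta$ gives $Q(\Xi)\le\sqrt\lambda\,Q(\Theta)$, and \eqref{eq:Q1} proves the first claim. For the second, the proof that (ii) implies (i) used only matrices $\Pi$ with two rows. For two policies, $\rho$ and $\radv$ agree up to a universal constant by \eqref{eq:Q1}.
\end{proof}

Some loss is unavoidable, even for two policies.

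\begin{theorem}\label{thm:fail}
There are policy sets with $N=2$ such that $\Xi\preceq_1\Theta$ and $\radv(\Xi)>\radv(\Theta)$.
\end{theorem}
The proof is in Appendix~\ref{app:fail}. In $\Xi$, the adversary can create the fluctuations of a full-information game. In $\Theta$, fluctuations of the same size come from sampling, which an oblivious adversary cannot see.

\section{Comparing Few Policies at a Time}
Call $\Theta$ and $\Xi$ \emph{$k$-wise equivalent} if, for all $S$ with $|S|\le k$,
\begin{equation}\label{eq:kwise}
\sum\nolimits_j\phi\big((\theta_i(j))_{i\in S}\big)=\sum\nolimits_j\phi\big((\xi_i(j))_{i\in S}\big)
\end{equation}
for every $\phi:\R_+^S\to\R$ with $\phi(tv)=t\phi(v)$ for $t\ge0$. For $k=2$, all pairwise $f$-divergences then agree. In general, \eqref{eq:kwise} says that $\Theta_S$ and $\Xi_S$ have the same nonzero columns once proportional columns are merged.

\subsection{An Upper Bound}
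\begin{theorem}\label{thm:local}
There is a universal constant $C$ such that, for $k\ge2$, any $k$-wise equivalent $\Theta$ and $\Xi$ satisfy
\[
\radv(\Xi)\le C\big(1+\sqrt N/k\big)\,\rho(\Theta)\log^2N .
\]
\end{theorem}

We use Chebyshev polynomials as Linial and Nisan did for approximate inclusion-exclusion \cite{ln}. Their method applies to zero-one columns. Our columns have entries of arbitrarily different sizes, so we first truncate them.

\begin{proof}
Let $\kappa=1+N/(k-1)^2$. By Lemma~\ref{lem:Q}, it suffices to show that $\Ic(\Xi_S)\le20\kappa\,\Ic(\Theta_S)$ for every $S$ of size $n\ge2$.

For a nonzero column $v\in\R_+^n$, let $s=\sum_iv_i$, $\bar v=s/n$, and $s(u)=\sum_i\min\{v_i,u\}$. Then $\Ic$ is the sum over columns of
\[
f(v)=\frac1s\sum_i(v_i-\bar v)^2=\frac1n\sum_{l<i}\frac{(v_i-v_l)^2}{s}.
\]
Omitting pairs with $v_i=v_l=0$, define
\[
\tilde f(v)=\frac1n\sum_{l<i}\frac{(v_i-v_l)^2}{s(v_i\vee v_l)}.
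\]
Clearly $f\le\tilde f$. We claim that $\tilde f\le20f$.

Sort $v$ in increasing order. The indices with $s(v_i)<s/4$ form an initial segment $\{1,\dots,b\}$, and the terms with $i>b$ contribute at most $4f$. Suppose that $b\ge1$ and $u=v_b>0$, since otherwise no terms remain. If $n_w$ entries lie in $(w/2,w]$, then each has $s(v_i)\ge n_wv_i/2$, so their values $v_i^2/s(v_i)$ sum to at most $2w$. Summing over $w=u,u/2,\dots$, the terms with $i\le b$ contribute at most $4ub/n$. It remains to show that $f\ge ub/(4n)$.

If $u\le\bar v/2$, then $f\ge b\bar v^2/(4s)\ge ub/(2n)$. Otherwise, $(n-b)u\le s(u)<s/4$ gives $(n-b)\bar v<s/2$. Also, $\sum_{i>b}v_i\ge s-s(u)>3s/4$. Hence $\sum_{i>b}(v_i-\bar v)>s/4$, and Cauchy--Schwarz gives
\[
f\ge\frac{s}{16(n-b)}\ge\frac u4 .
\]
This proves the claim.

Let $\mathsf T$ be the Chebyshev polynomial of degree $k-1$, and let $\tau=\mathsf T(\frac{n+1}{n-1})\ge1+\frac{2(k-1)^2}{n-1}$. The identity
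\[
yP(y)=\frac{\tau-\mathsf T\big(\frac{n+1-2y}{n-1}\big)}{\tau-1}
\]
defines a polynomial $P$ of degree $k-2$. It satisfies $1\le yP(y)\le\frac{\tau+1}{\tau-1}\le\kappa$ on $[1,n]$. Set
\[
G(v)=\frac1n\sum_{l<i}\frac{(v_i-v_l)^2}{v_i\vee v_l}\,
P\Big(\sum_r\min\Big\{\frac{v_r}{v_i\vee v_l},1\Big\}\Big).
\]
The argument of $P$ lies in $[1,n]$, so
\[
f\le\tilde f\le G\le\kappa\tilde f\le20\kappa f .
\]
Expanding $P$ writes $G$ as a sum of homogeneous functions of at most $k$ coordinates each. By \eqref{eq:kwise}, $G$ has the same sum over the columns of $\Xi_S$ as over those of $\Theta_S$, which proves the required inequality.
\end{proof}

\subsection{A Nearly Matching Lower Bound}
\begin{theorem}\label{thm:low}
There is a universal constant $c>0$ such that, whenever $2\le k\le\sqrt{N-1}$, some $k$-wise equivalent $\Theta$ and $\Xi$ satisfy
\[
\rho(\Xi)\ge\frac{c\sqrt N}{k\sqrt{\log N}}\,\radv(\Theta)>0 .
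\]
\end{theorem}
\begin{proof}
The actions are subsets of $[N]$. Policy $i$ draws a size $r$ and then a uniformly random $r$-set $A$ containing $i$. The column of an action $A$ is thus a multiple of its indicator vector. For $B\ni i$, policy $i$ has
\[
\Pp(B\subseteq A)=\E\tbinom{r-1}{|B|-1}\big/\tbinom{N-1}{|B|-1}.
\]
By inclusion-exclusion, for $i\in S$ and $|S|\le k$, the law of $A\cap S$ depends only on the first $k-1$ moments of $r$. Two size distributions that share these moments therefore give $k$-wise equivalent policy sets.

Let $X+k$ be binomial with parameters $2k$ and $1/2$. Put $b=\lfloor(N-1)/k^2\rfloor$ and $r=1+bX^2$. Define $\Xi$ by conditioning on even $X$, and $\Theta$ by conditioning on odd $X$. Since $\E[(-1)^Xg(X)]=0$ for every polynomial $g$ of degree below $2k$, both events have probability $1/2$ and the required moments agree.

Let $w=2\Pp(X=0)$. Each policy of $\Xi$ plays its own singleton with probability $w$, so $F_\Xi\ge wF_{I_N}$. Theorem~\ref{thm:main} and \eqref{eq:Q1} give
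\[
\rho(\Xi)\ge\sqrt w\,\rho(I_N)\ge\sqrt{w(N-1)}/64 .
\]
In $\Theta$, each value of $X$ has conditional probability at most $w$. Hence
\[
\mathcal S(\Theta)=\E\Big[\frac Nr\,\Big|\,X\text{ odd}\Big]\le\sum_{x\text{ odd}}\frac{wN}{bx^2}=\frac{\pi^2wN}{4b},
\]
so $\radv(\Theta)\le\sqrt{5wN\log N/b}$. This regret is positive because the policies are distinct. Finally, $b\ge(N-1)/(2k^2)$.
\end{proof}

\section{Conclusion}
For i.i.d.\ losses, the less noisy order is exactly the notion of similarity that the long-horizon minimax regret respects. For both i.i.d.\ and adversarial losses, comparisons among about $\sqrt N$ policies at a time are necessary and sufficient to determine the regret up to logarithms. We do not know whether the factor $\log N$ in Theorem~\ref{thm:adv} can be replaced by a constant when $\radv$ appears on both sides. We have also not quantified how large $T$ must be for these comparisons to take effect.

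\begin{thebibliography}{99}
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, 2002.
\bibitem{itw} K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, and M. Restelli, ``Information-theoretic regret bounds for bandits with fixed expert advice,'' in \emph{IEEE ITW}, 2023.
\bibitem{ms} H. B. McMahan and M. Streeter, ``Tighter bounds for multi-armed bandits with expert advice,'' in \emph{COLT}, 2009.
\bibitem{jmlr} K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, and M. Restelli, ``Information capacity regret bounds for bandits with mediator feedback,'' arXiv:2402.10282, 2024.
\bibitem{blackwell} D. Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, 1953.
\bibitem{km} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}, 1977.
\bibitem{mp} A. Makur and Y. Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, 2018.
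\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}, 2017.
\bibitem{ht} O. H. Hansen and E. N. Torgersen, ``Comparison of linear normal experiments,'' \emph{Ann. Statist.}, 1974.
\bibitem{green} E. Greenshtein, ``Comparison of sequential experiments,'' \emph{Ann. Statist.}, 1996.
\bibitem{hp} K. Hirano and J. R. Porter, ``Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits,'' preprint, 2023.
\bibitem{ab} J.-Y. Audibert and S. Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{COLT}, 2009.
\bibitem{op} O. Ordentlich and Y. Polyanskiy, ``Strong data processing constant is achieved by binary inputs,'' arXiv:2010.01987, 2020.
\bibitem{ln} N. Linial and N. Nisan, ``Approximate inclusion-exclusion,'' \emph{Combinatorica}, 1990.
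\bibitem{lecam} L. Le Cam and G. L. Yang, \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer, 2000.
\bibitem{ao} P. Auer and R. Ortner, ``UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem,'' \emph{Period. Math. Hungar.}, 2010.
\bibitem{kale} S. Kale, ``Multiarmed bandits with limited expert advice,'' in \emph{COLT}, 2014.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}
Constants in this appendix may depend on $\Theta$.

\subsection{Gaussian Approximation}
We first record a standard form of local asymptotic normality \cite{lecam}. Fix a policy $\theta$, an integer $m$, and a compact set $H$, and let $n=\lceil T/m\rceil$. A \emph{packet} is the feedback $(A_s,X_s)_{s\le n}$ from $n$ plays of $\theta$ in the environment $z+h/(2\sqrt T)$, where $z$ is known and $h\in H$ is not. Let $Y\sim\cN(v_h,I)$ with $v_h=\diag(\theta/m)^{1/2}h$. The following conversions are possible by randomized maps that do not depend on $h$, with total variation error $o(1)$ uniformly in $h$.
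\begin{enumerate}
\item[(a)] A packet can be converted into $Y$, uniformly in $z$.
\item[(b)] If $z\to\frac12\one$, then $Y$ can be converted into a packet.
\end{enumerate}
Coordinates with $\theta(j)=0$ are pure noise and can be ignored. For the others, set
\[
U(j)=\frac{2}{\sqrt{n\theta(j)}}\sum\nolimits_s\mathbb I\{A_s=j\}(X_s-z(j)).
\]
This is a normalized sum of bounded i.i.d.\ vectors, with mean $v_h+o(1)$ and covariance $\diag(4z(1-z))+o(1)$.

For (a), add independent Gaussian noise of variance $1+\epsilon-4z(j)(1-z(j))\ge\epsilon$ to coordinate $j$. Along any sequence where $(z,h)$ converges, the central limit theorem gives convergence to $\cN(v_h,(1+\epsilon)I)$. The convergence is in total variation because of the Gaussian smoothing, and it is uniform by compactness. Now let $\epsilon\to0$ slowly.

For (b), Taylor expansion shows that under $h=0$ the likelihood ratio of the packet is
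\[
\exp\big(\langle v_h,U\rangle-\|v_h\|^2/2+o_P(1)\big),
\]
uniformly on $H$. Under $h=0$, couple the packet with $Y$ so that $U-Y\to0$ in probability. Use the conditional law of the packet given $Y$ as the conversion. Its error at $h$ is at most the $L^1$ distance between the likelihood ratios of the packet and of $Y$. Their difference tends to zero in probability, both have mean one, and the second is uniformly integrable over $H$. So this distance tends to zero.

\subsection{The Lower Bound}
Fix a face $S=\arg\min_i\langle\theta_i,v\rangle$, an integer $m$, and a compact set $H$ with gaps at most $c$ in $\Theta_S$. Let
\[
z=\tfrac12\one+T^{-1/4}v,\qquad\mu_h=z+h/(2\sqrt T).
\]
For large $T$ and $h\in H$, policies outside $S$ have gaps of order $T^{-1/4}$ in $\mu_h$, while $i\in S$ has gap $\Delta_i(\Theta_Sh)/(2\sqrt T)$.

Take a strategy with worst-case regret at most $R_T^*+1=O(\sqrt T)$. It plays outside $S$ only $O(T^{3/4})$ times in expectation. Replace the feedback of those plays with samples from the known environment $z$. By the chain rule, the KL-divergence from the original history to the modified one is $O(T^{3/4}/T)=o(1)$. So the play counts $n_i$ in the modified process satisfy
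\[
\E\sum_{i\in S}\frac{n_i}{2T}\Delta_i(\Theta_Sh)\le\frac{R_T^*}{\sqrt T}+o(1).
\]

Supply the feedback of each $i\in S$ from packets, ordering a new one whenever a sample is needed and none is left. Policy $i$ is ordered at most $mn_i/T+1$ times. With probability $1-o(1)$ there are at least $m$ orders in total.

Use the first $m$ orders, padded arbitrarily if necessary, as the choices in the Gaussian game for $\Theta_S$, and generate the packets by (b). The regret on $H$ is at most $R_T^*/\sqrt T+Nc/(2m)+o(1)$. Hence
\[
g_m(\Theta_S,c)\le\liminf_T R_T^*/\sqrt T+Nc/(2m),
\]
and so $\gamma(\Theta_S)\le\liminf_TR_T^*/\sqrt T$.

\subsection{The Upper Bound}
We give a strategy with three phases and parameters $\delta<1/4$, $\delta'$, and $r$. It stops at round $T$ even if unfinished, which cannot increase the regret. All estimates are uniform in $\mu$.

\emph{Phase 1: elimination, as in \cite{ao}.} For $s=0,1,\dots$, while $4^s\le\delta T$, play each surviving policy $4^s$ times. Keep those whose average loss in this stage is within $2^{1-s}w_s$ of the smallest, where $w_s=\sqrt{2\log(T/4^s)}$.

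Let $Z_s$ be $2^s$ times the largest estimation error in stage $s$. Hoeffding's inequality gives $\Pp(Z_s>w)\le2Ne^{-2w^2}$. The smallest and largest gaps $a_s$ and $b_s$ among the policies entering stage $s$ satisfy $a_0=0$ and
\begin{align*}
a_{s+1}&\le a_s+2^{1-s}Z_s\mathbb I\{Z_s>w_s\},\\
b_{s+1}&\le a_s+2^{1-s}(w_s+Z_s).
\end{align*}
By H\"older's inequality, $Z_s\mathbb I\{Z_s>w_s\}$ has $L^2$ norm $O(e^{-w_s^2/2})=O(4^s/T)$. Thus $\|a_{s+1}\|_{L^2}=O(2^s/T)$ and $\|b_{s+1}\|_{L^2}=O(2^{-s}w_s)$. The phase costs at most
\[
N\sum\nolimits_s4^s\,\E b_s=O\big(\sqrt{\delta T\log(1/\delta)}\big).
\]
The best survivor has expected gap $O(\sqrt{\delta/T})$.

Let $S$ be the smallest face containing the survivors, and let $B$ be the largest gap in $S$. The average of the surviving rows lies in the relative interior of the convex hull of $\Theta_S$. It is therefore a convex combination of all rows of $\Theta_S$ with positive weights. Gaps are nonnegative and affine in the policy, and there are finitely many possible sets of survivors. So $B$ is at most a constant times the largest gap of a survivor, and $\|B\|_{L^2}\le C_\delta/\sqrt T$.

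\emph{Phase 2: localization.} From now on, consider only actions played by $\Theta_S$. Play each policy in $S$ for $\lceil\delta'T\rceil$ rounds, at cost $O(C_\delta\delta'\sqrt T)+o(1)$. This gives an estimate with $\E\|\hat\mu-\mu\|^2=O(1/(\delta'T))$.

Let $z$ be the orthogonal projection of $\hat\mu$ onto the subspace $\{z:\Theta_Sz\in\R\one\}$. The distance from $\mu$ to this subspace is $O(B)$. So $h=2\sqrt T(\mu-z)$ satisfies $\E\|h\|^2\le C_{\delta,\delta'}$. Relative to the best policy in $S$, policy $i$ has gap $\Delta_i(\Theta_Sh)/(2\sqrt T)$.

\emph{Phase 3: the Gaussian game.} Choose $m$ and a strategy for the Gaussian game of $\Theta_S$ with regret at most $\gamma(\Theta_S)+\delta$ on $\{\|h\|\le r\}$. Run it on packets, using (a).

When $\|h\|\le r$, its regret relative to the best policy in $S$ is at most $(\gamma(\Theta_S)+\delta+o(1))\sqrt T$. The other event contributes at most
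\[
T\,\E\big[B\,\mathbb I\{\|h\|>r\}\big]\le C'_{\delta,\delta'}\sqrt T/r
\]
by Cauchy--Schwarz and Markov's inequality. The gap of the best policy in $S$ adds $O(\sqrt{\delta T})$.

Let $T\to\infty$, $r\to\infty$, $\delta'\to0$, and $\delta\to0$, in this order. This gives $\limsup_TR_T^*/\sqrt T\le\max_S\gamma(\Theta_S)$.

\section{Proof of Lemma~\ref{lem:Q}}\label{app:Q}
\subsection{Relating $Q$ and $I^*$}
Define
\[
d^2=\frac12\max_{i,l}\sum\nolimits_j\frac{(\theta_i(j)-\theta_l(j))^2}{\theta_i(j)+\theta_l(j)} .
\]
Uniform distributions on pairs show that $d^2\le\min\{Q^2,I^*\}$. If $p\ge\alpha q$ coordinatewise and $q_i>0$, then
\begin{equation}\label{eq:restrict}
\chi_i(p)\le(\chi_i(q)+2d)/\sqrt\alpha .
\end{equation}
To see this, use the triangle inequality in the norm with weights $1/(p\Theta)$. The distance from $\theta_i$ to $q\Theta$ is at most $\chi_i(q)/\sqrt\alpha$. The squared distance from $q\Theta$ to $p\Theta$ is at most $4d^2/\alpha$, because $p\Theta\ge\frac\alpha2(p\Theta+q\Theta)$ and $(x-y)^2/(x+y)$ is jointly convex.

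Take $q$ to be $p$ conditioned on $\{i:\chi_i(p)\ge s\}$. Some $i$ in this set has $\chi_i(q)\le Q$, so \eqref{eq:restrict} gives
\begin{equation}\label{eq:tail}
p\{i:\chi_i(p)\ge s\}\le9Q^2/s^2 .
\end{equation}
For $p=u_S$, the $r$-th largest $\chi_i^2$ is thus at most $9Q^2|S|/r$. Summing over $r$ proves the first inequality in \eqref{eq:Q2}.

For any $p$, the entries that are at least $1/(2N)$ have total mass at least $1/2$. They fall into at most $\log_2(4N)$ dyadic classes. The heaviest class $S$ satisfies $p\ge u_S/(4\log_2(4N))$, and some $i\in S$ has $\chi_i(u_S)^2\le I^*$. Now \eqref{eq:restrict} proves the second inequality in \eqref{eq:Q2}.

\subsection{The Regret Upper Bound}
If $Q=0$, all policies coincide, so assume $Q>0$. We use a Tsallis entropy over the experts, as in \cite{kale}. Let $\delta=1/\log(4N)\le1/2$. Run follow-the-regularized-leader with rate $\eta\le1/4$, regularizer
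\[
\Psi(p)=-\frac{\sum_ip_i^{1-\delta}}{\delta(1-\delta)},
\]
and shifted loss estimates, as in \cite{jmlr},
\[
\hat\ell_t(i)=\Big(\frac{\theta_i(A_t)}{(p_t\Theta)(A_t)}-1\Big)\ell_t(A_t)\ge-1 .
\]
These are unbiased up to a common shift, and their conditional second moments are at most $\chi_i(p_t)^2$. The standard bound \cite[Theorem~28.5]{ls} gives
\[
R_T\le\frac{2e}{\eta\delta}+\E\sum_t\sup_{y\ge0}\Big\{\langle\hat\ell_t,p_t-y\rangle-\frac{D_\Psi(y,p_t)}\eta\Big\},
\]
where $D_\Psi$ is the Bregman divergence.

Fix a round and drop the index $t$. The maximizer satisfies $y_i^{-\delta}=p_i^{-\delta}+\delta\eta\hat\ell(i)\ge(1-\delta\eta)p_i^{-\delta}$, so $y_i\le4p_i/3$. Between $p_i$ and $y_i$, the second derivative of $\Psi$ is therefore at least $p_i^{-1-\delta}/2$. The supremum is thus at most $\eta\sum_ip_i^{1+\delta}\hat\ell(i)^2$.

Put $X_i=\chi_i(p)^2/(9Q^2)$. By \eqref{eq:tail}, $p\{X\ge s\}\le1/s$, and in particular $p_iX_i\le1$. Hence
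\[
\sum_ip_i^{1+\delta}X_i\le\sum_ip_iX_i^{1-\delta}\le1+\int_1^\infty s^{-\frac1{1-\delta}}ds=\frac1\delta .
\]
So $R_T\le(2e/\eta+9\eta TQ^2)/\delta$. For large $T$, optimizing $\eta$ gives $R_T\le14Q\sqrt T/\delta$.

\subsection{The Regret Lower Bound}
Fix $p$ with $q=\min_{i:p_i>0}\chi_i(p)>0$, and let $\psi=p\Theta$. For $p_i>0$, define $f_i=(\theta_i/\psi-1)/\chi_i(p)$ on the support of $\psi$, and $f_i=0$ elsewhere. Let $\tau=\sum_ip_if_i^2$. Then $\langle\psi,\tau\rangle=1$ and $\langle\theta_i-\psi,f_i\rangle\ge q$.

Fix a strategy and let $x=\frac1T\sum_t\theta_{i_t}$. In the environment $\frac12\one+h/(2\sqrt T)$, the regret is $\frac{\sqrt T}2\E_hG_h$, where
\[
G_h=\langle x,h\rangle-\min_l\langle\theta_l,h\rangle\ge0 .
\]
Let $h_0=q\tau/32$. If $\E_{h_0}\langle x,\tau\rangle>2$, then comparison with $\psi$ gives regret at least $q\sqrt T/64$.

Otherwise, averaging over $p$ yields an $i$ with $\langle\theta_i,\tau\rangle+\E_{h_0}\langle x,f_i^2\rangle\le3$. Let $h_\pm=h_0\pm f_i/4$. By the chain rule, the KL-divergence from the history under $h_0$ to that under $h_\pm$ is
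\[
(1+o(1))\,\E_{h_0}\langle x,f_i^2\rangle/32\le1/8
\]
for large $T$. By Pinsker's inequality, the histories under $h_+$ and $h_-$ are within $1/2$ in total variation. For every $x$,
\begin{align*}
G_{h_+}+G_{h_-}&\ge\langle x-\psi,h_+\rangle+\langle x-\theta_i,h_-\rangle\\
&\ge q/4-\langle\psi+\theta_i,h_0\rangle\ge q/8 .
\end{align*}
Thus $\E_{h_+}G_{h_+}+\E_{h_-}G_{h_-}\ge q/16$, and one of these two environments has regret at least $q\sqrt T/64$.

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}
For small $\epsilon>0$, let $\zeta=\sqrt{\epsilon^3(1-\epsilon^2)}$ and
\[
\theta_\pm=\Big(\epsilon\tfrac{1\pm\epsilon}2,\ \epsilon\tfrac{1\mp\epsilon}2,\ 1-\epsilon\Big),\qquad
\xi_\pm=\Big(\tfrac{1\pm\zeta}2,\ \tfrac{1\mp\zeta}2\Big).
\]
For $a=(1,-1)$ and every positive distribution $p$,
\[
F_\Xi(p,a)\le\frac{4\zeta^2}{1-\zeta^2}\le4\epsilon^3\le F_\Theta(p,a),
\]
so $\Xi\preceq_1\Theta$. Drawing each loss vector uniformly from $\{(0,1),(1,0)\}$ shows that
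\begin{equation}\label{eq:walk}
\radv(\Xi)\ge\tfrac\zeta2\sqrt{2/\pi}\ge\tfrac12\epsilon^{3/2}\big(0.79-O(\epsilon)\big).
\end{equation}

We now give a better strategy for $\Theta$. Let $d_t=\ell_t(2)-\ell_t(1)$ and $\beta=\epsilon(1-\epsilon)$. Discard observations at random so that, whichever policy is played, actions $1$ and $2$ are each retained with probability $\beta/2$, and action $3$ never is. If nothing is retained, set $y_t=0$. Otherwise let $y_t$ be a random sign, with mean $1-2\ell_t(1)$ for action $1$ and $2\ell_t(2)-1$ for action $2$. Since the losses are fixed in advance, the $y_t$ are independent, with $\E y_t=\beta d_t$ and $\E y_t^2=\beta$.

Draw $Z_1\sim\cN(0,1/4)$ and update
\[
Z_{t+1}=(1-2/T)Z_t+y_t/\sqrt{\beta T}.
\]
Let $G$ be standard normal and $\Phi(z)=\E|z+\sigma G|$, with $\sigma$ chosen so that $\varsigma=\sqrt{1/4+\sigma^2}=0.505$. Play $\theta_+$ with probability $(1+\Phi'(Z_t))/2$. Writing $e_t=\sqrt{\beta/T}\,d_t$, the regret is $\frac{\epsilon^2}2\sqrt{T/\beta}\;r$, where
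\[
r=\Big|\sum\nolimits_te_t\Big|-\sum\nolimits_te_t\,\E\Phi'(Z_t).
\]
The means $m_t=\E Z_t$ satisfy $\sum_te_t=m_{T+1}+\frac2T\sum_tm_t$.

Put $\varphi(z)=2z\Phi'(z)-\frac12\Phi''(z)$. The functions $\Phi'''$, $z\Phi''(z)$, and $z^2\Phi''(z)$ are bounded, and $\E|Z_{t+1}-Z_t|^3=O(T^{-3/2})$ for fixed $\epsilon$. So Taylor's formula gives
\begin{multline*}
\E\Phi(Z_{t+1})-\E\Phi(Z_t)\\
=e_t\E\Phi'(Z_t)-\tfrac1T\E\varphi(Z_t)+O(T^{-3/2}).
\end{multline*}
Sum over $t$, and use $\E\Phi(Z_{T+1})\ge|m_{T+1}|$ and $\E\Phi(Z_1)=\varsigma\sqrt{2/\pi}$. This yields
\[
r\le\varsigma\sqrt{2/\pi}+\max_t\big\{2|m_t|-\E\varphi(Z_t)\big\}+o(1).
\]

By its recursion, the variance of $Z_t$ stays in $[(1-\beta)/4,\,1/4+o(1)]$. Moreover, $Z_t$ is a Gaussian plus independent terms of size $O(T^{-1/2})$. By the central limit theorem in the $1$-Wasserstein distance, it is within $O(\epsilon)+o(1)$ of $\cN(m_t,1/4)$, uniformly in $t$ and in the losses. As $\varphi$ is Lipschitz, we may replace $Z_t$ by this Gaussian at a cost of the same order.

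For $Z\sim\cN(m,1/4)$, Gaussian integration by parts gives $\E\varphi(Z)=2m\,\E\Phi'(Z)$. Therefore
\[
2|m|-\E\varphi(Z)=4|m|\,\Pp(\varsigma G>|m|)\le0.72\,\varsigma,
\]
because $\sup_{x\ge0}x\,\Pp(G>x)<0.18$. Hence $r\le0.77+O(\epsilon)+o(1)$, and
\[
\radv(\Theta)\le\tfrac12\epsilon^{3/2}\big(0.77+O(\epsilon)\big).
\]
For small $\epsilon$, this is below the right-hand side of \eqref{eq:walk}.

\end{document}
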